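# Pólya Sequences via Competing Exponential Clocks

Claude

*Autonomous unpublished manuscript*

*Abstract.* A short proof is given of the theorem of Blackwell and MacQueen for an arbitrary finite nonzero measure on a complete separable metric space. A half-line is painted at random and inspected at independent exponential times. Conditioning on the first event shows that the colors seen obey Pólya's urn rule. The limit measure is explicit, so its discreteness and the conditional independence of the draws hold by construction. Convergence is obtained in total variation.

Fix a complete separable metric space $\mathcal X$ and a Borel measure $\mu$ on it, with or without atoms, of total mass $\theta\in(0,\infty)$. All sets below are Borel. A random probability measure $\mu^*$ has the *Ferguson distribution with parameter $\mu$* [2] when, for each finite partition $B_1,\dots,B_r$ of $\mathcal X$, the law of $(\mu^*(B_j))_{j\le r}$ is Dirichlet with parameter $(\mu(B_j))_{j\le r}$. A coordinate with parameter zero is understood to vanish.

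Blackwell and MacQueen [1] obtained this distribution as the limit of an urn. After treating finite $\mathcal X$ by moments, they use auxiliary urns to find the atoms of the limit, show that no mass escapes, and pass to the limit along refining partitions. One can instead get the limit from de Finetti's theorem or from martingale convergence, but its discreteness then needs an argument of its own (see [4], [7]). One can also start from Sethuraman's series [9], which he identifies through a distributional equation, a uniqueness lemma and two identities for Dirichlet laws. Miller [6] goes directly from that series to the urn's partition law, by finding the joint law of the sampled indices and summing over all indexings.

The proof below replaces these arguments by one induction, whose only computation is to solve $(\theta+n)R=\theta R+nQ$ for $R$. Besides basic measure theory, it uses the memorylessness of exponential variables, the strong law for coin tossing, and the identification of a Dirichlet law by its moments. The existence of Ferguson distributions and Sethuraman's representation are not assumed; both are consequences.

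The construction is known. It is Sethuraman's series, with the weights in Ignatov's Poisson form [5]. The closest earlier work is that of Pitman and Yakubovich [8], who drop exponential points among the same intervals and derive the Donnelly–Tavaré and Ewens formulas from the gaps between them. Gnedin [3] also obtains ordered sampling formulas from exponential races. That the first atom behaves like an extra observation is implicit in [9], and the moment comparison is borrowed from the finite case in [1]. What appears to be new is the inductive proof of (5) below, which reaches the urn rule without computing any sampling formula for the construction.

For $\mathcal X$-valued random variables $X_1,X_2,\dots$, put $m_n=(\mu+\sum_{i\le n}\delta_{X_i})/(\theta+n)$, where $\delta_x$ is the point mass at $x$. They form a *Pólya sequence with parameter $\mu$* if

$$P(X_{n+1}\in B\mid X_1,\dots,X_n)=m_n(B)\qquad\text{for all } B \text{ and all } n\ge0. \tag{1}$$

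Equivalently, $(X_1,\dots,X_n)$ has law $Q_n$ for every $n$, where $Q_1=\mu/\theta$ and, with $x=(x_1,\dots,x_n)$,

$$Q_{n+1}(dx,dy)=\frac{Q_n(dx)\,\mu(dy)+Q_n(dx)\sum_{i\le n}\delta_{x_i}(dy)}{\theta+n}. \tag{2}$$

Let $A\subset\mathcal X^n$ be a product of cells of a partition $B_1,\dots,B_r$, in which $B_j$ occurs $n_j$ times. Multiplying the successive probabilities in (1) gives

$$Q_n(A)=\frac{\prod_j\mu(B_j)^{[n_j]}}{\theta^{[n]}}, \tag{3}$$

where $a^{[k]}=a(a+1)\cdots(a+k-1)$ and $a^{[0]}=1$. The order of the factors of $A$ does not enter. Every measurable rectangle is a finite disjoint union of such products, for the partition generated by its sides. Hence $Q_n$ is symmetric under permutations of the coordinates.

Here is the theorem of [1], with convergence in the total variation form found in Pitman [7].

**THEOREM.** *For every Pólya sequence $\{X_n\}$ with parameter $\mu$ there is a random discrete probability measure $\mu^*$ such that*

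(a) *$\sup_B|m_n(B)-\mu^*(B)|\to0$ almost surely;*

(b) *the law of $\mu^*$ is the Ferguson distribution with parameter $\mu$;*

(c) *conditionally on $\mu^*$, the $X_n$ are independent, each with law $\mu^*$.*

**PROOF.** It suffices to treat one Pólya sequence of our choosing. Indeed, total variation distances can be computed on a countable generating field, so the event that $\{m_n\}$ is Cauchy in total variation is a measurable condition on $\{X_n\}$. On that event the limit is a probability measure and a measurable function of $\{X_n\}$. It is discrete, since $m_n$ puts mass at most $\theta/(\theta+n)$ outside $\{X_1,X_2,\dots\}$. Thus the theorem concerns only the law of $\{X_n\}$, which (2) determines.

Take mutually independent variables $Y_k,L_k,T_k$, $k\ge1$, where $Y_k$ has law $\mu/\theta$, $L_k$ is exponential with rate $\theta$, and $T_k$ is exponential with rate $1$. Put $S_0=0$ and $S_k=L_1+\dots+L_k$, so that $S_k\to\infty$ almost surely. Paint the interval $[S_{k-1},S_k)$ with the color $Y_k$, and let $X_n$ be the color at $T_n$. Given all the $Y_k$ and $L_k$, the $X_n$ are independent with the discrete law

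$$\mu^*=\sum_{k\ge1}\bigl(e^{-S_{k-1}}-e^{-S_k}\bigr)\,\delta_{Y_k}. \tag{4}$$

The same is therefore true given $\mu^*$, which is (c). We claim that the color at the origin acts as one further draw from the urn:

$$(X_1,\dots,X_n,Y_1)\ \text{ has law }\ Q_{n+1}\qquad\text{for every } n\ge0. \tag{5}$$

Grant this for the moment. Dropping the last coordinate shows that $\{X_n\}$ is a Pólya sequence with parameter $\mu$.

For (a), condition on $\mu^*$. By the strong law, almost surely $m_n\{x\}\to\mu^*\{x\}$ at each of the countably many atoms $x$ of $\mu^*$. Summing over these atoms, we have for every $B$

$$\mu^*(B)-m_n(B)\le\sum_x\bigl(\mu^*\{x\}-m_n\{x\}\bigr)^+ .$$

Taking complements gives the same bound for $m_n(B)-\mu^*(B)$. The bound tends to zero by dominated convergence, as in Scheffé's lemma.

For (b), take $A$ as in (3). By (c),

$$E\prod_j\mu^*(B_j)^{n_j}=P\bigl((X_1,\dots,X_n)\in A\bigr)=\frac{\prod_j\mu(B_j)^{[n_j]}}{\theta^{[n]}}.$$

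The right side is the corresponding moment of the Dirichlet law with parameter $(\mu(B_j))_{j\le r}$, being the ratio of two Dirichlet normalizing constants. (If $\mu(B_j)=0<n_j$ for some $j$, both moments are zero.) Moments determine a law on the simplex, by the Weierstrass approximation theorem, and (b) follows.

We prove (5) by induction. For $n=0$ it says that $Y_1$ has law $\mu/\theta$. Let $n\ge1$, assume (5) for $n-1$, and write $R$ for the still unknown law of $(X_1,\dots,X_n)$. By an *$n$-point picture* we mean a painted half-line with $n$ marked points, distributed as $\bigl((Y_k,L_k)_{k\ge1};\,T_1,\dots,T_n\bigr)$.

Consider the first event, at time

$$\tau=\min(L_1,T_1,\dots,T_n).$$

The minimum is attained by $L_1$ with probability $\theta/(\theta+n)$, and by each $T_i$ with probability $1/(\theta+n)$. Given which variable attains it, memorylessness says that the excesses of the other $n$ over $\tau$ are independent exponentials with their original rates. The colors $Y_k$ and the lengths $L_2,L_3,\dots$ are independent of all this. Now erase $[0,\tau)$ and move the origin to $\tau$. No marked point changes color, and there are two cases.

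*Given $\tau=L_1$*, the whole first interval has been erased, and what remains is an $n$-point picture independent of $Y_1$. So $(X_1,\dots,X_n)$ has law $R$, and $Y_1$ is independent of it with law $\mu/\theta$.

*Given $\tau=T_i$*, the first interval has only been shortened, and the $i$th point is now the origin. What remains is an $(n-1)$-point picture whose origin has color $X_i=Y_1$. By the induction hypothesis, $\bigl((X_j)_{j\le n,\,j\ne i},X_i\bigr)$ has law $Q_n$. By the symmetry of $Q_n$, so does $(X_1,\dots,X_n)$.

Weighting the cases by their probabilities, we find that $(X_1,\dots,X_n,Y_1)$ has law

$$\frac{R(dx)\,\mu(dy)+Q_n(dx)\sum_{i\le n}\delta_{x_i}(dy)}{\theta+n}. \tag{6}$$

Integrating out $y$ gives $(\theta+n)R=\theta R+nQ_n$, so $R=Q_n$. Then (6) is the right side of (2). This proves (5), and with it the theorem. ∎
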